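# Learning Nearly Minimum Alternating Real-Time Automata with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinoshita and Waga learn alternating real-time automata (ARTAs) with a query bound exponential in the size $n$ of the minimal deterministic automaton. We give a randomized learner that uses polynomially many queries and is always correct. With high probability, each of its hypotheses has at most $k+\lceil\frac12\log_2k\rceil+3$ locations, where $k$ is the minimum over all ARTAs for the target. We then show that this size is optimal up to the additive constant: a learner confined to $k+\frac12\log_2k-5$ locations needs superpolynomially many queries. Randomization is also necessary, since a deterministic learner confined to $k+O(\log k)$ locations needs $2^n/n^{O(1)}$ queries.

## 1 Introduction

In *active automata learning* [4], a learner identifies a language by asking a teacher about the membership of words and the correctness of hypothesis automata. A wrong hypothesis is answered with a counterexample. We consider two costs: the number of queries, and the size of the automata that the learner submits and returns.

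Branching makes automata smaller. NL\* [10] learns nondeterministic automata, while AL\* [6] and AL\*\* [9] learn alternating finite automata (AFAs). These algorithms choose their states among the rows of an observation table, that is, among residuals of the target. A smallest AFA need not have this form.

For real-time automata [14], whose transitions test the delay since the previous action, there are deterministic [2] and nondeterministic [3] learners with polynomial query bounds. Kinoshita and Waga [18] introduced ARTAs and the learner $\mathrm{AL}^*_{\mathrm{RTA}}$. Their main theorem bounds it by $M+1$ equivalence queries and $M^3h^2n+M^2hn+Mh+1$ membership queries, where
$$M=2^n+|\Sigma|(2K+2).$$
Here $n$ is the size of the minimal deterministic real-time automaton (DRTA), $K$ is the largest timing constant, and $h$ bounds the length of counterexamples. The output can also be exponentially larger than a smallest ARTA (Section 4.4).

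**Contributions.** We improve the query bound and the size together. Let $k$ be the minimum number of locations of an ARTA for the target. Let $r\le\min(n,2^k)$ be the rank of its Hankel matrix over $\mathbb F_2$, and let $b\le|\Sigma|(2K+2)$ be the number of delay intervals that it distinguishes.

- We present a learner $\mathrm{BL}^*_{\mathrm{RTA}}$ that asks at most $r+b$ equivalence queries, so $r\le n$ replaces the term $2^n$. Its number of membership queries is polynomial in $r$, $b$, $\log h$ and $\log K$. With high probability, all hypotheses have at most $k+\lceil\frac12\log k\rceil+3$ locations (Theorem 7).
- We prove that $k+\frac12\log k\pm O(1)$ is the exact threshold on hypothesis size for learning with polynomially many queries (Theorem 9).
- We prove that deterministic learners with comparably small hypotheses need exponentially many queries in $n$ (Theorem 11).

Either guarantee of the first item, taken alone, follows from known techniques. A DRTA learner asks polynomially many queries, but its hypotheses can be doubly exponential in $k$. Learning the reversed language gives small alternating hypotheses, but can take exponentially many queries in $n$. We obtain both guarantees by keeping a linear model and using random tests to decide when the hypothesis may grow.

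As in [18], size means the number of locations. Our transition formulas and our running time may be exponential in $k$.

**Organization.** Section 2 fixes notation, and Section 3 relates ARTAs to machines that read backward. Section 4 presents the learner and Section 5 the lower bounds. Sections 6 and 7 discuss related work and open questions. Proofs not given in the main text are in Appendix A.

## 2 Preliminaries

Logarithms have base 2, and $[e]=\{1,\dots,e\}$. We identify $\{0,1\}^e$ with the subsets of $[e]$, ordered by inclusion.

### 2.1 Timed words and alternating real-time automata

A *letter* is a pair $(a,d)$ of an action $a\in\Sigma$ and a delay $d\in\mathbb R_{\ge0}$. A *timed word* is a finite sequence of letters.

An *ARTA* [18] has a finite set $L$ of locations, a set $F\subseteq L$, an initial formula $L_0$, and finitely many transitions $(\ell,a,I,\varphi)$. Formulas are positive Boolean formulas over $L$, with constants allowed. Each guard $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, and guards for the same $\ell$ and $a$ are disjoint. Let $\delta(\ell,\sigma)$ be the formula of the transition from $\ell$ enabled by the letter $\sigma$, or false if there is none.

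The *configuration* $x(w)$ is the set of locations that accept $w$:
$$x(\epsilon)=F,\qquad x(\sigma w)=\{\ell\mid x(w)\models\delta(\ell,\sigma)\}.$$
The ARTA accepts $w$ if $x(w)\models L_0$. Since formulas are positive,
$$x(w)\subseteq x(w')\ \Longrightarrow\ x(uw)\subseteq x(uw'). \tag{1}$$

ARTAs recognize exactly the *real-time languages*, which are the languages of DRTAs [18]. Replacing a non-integer delay $d$ by $\lfloor d\rfloor+\frac12$ affects no guard. We apply this normalization [2, 18] to all words, so delays lie in $\frac12\mathbb N$.

### 2.2 The learning problem

The learner is given only $\Sigma$. It may ask for the value $T(w)\in\{0,1\}$ of the characteristic function of the target. It may also submit an ARTA, which the teacher either confirms or refutes by an arbitrary counterexample. The returned ARTA counts as a hypothesis, and $h\ge1$ bounds the length of counterexamples.

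The *Hankel matrix* has entry $T(uv)$ in row $u$ and column $v$. We use the following parameters of the target.

- $n$ is the number of distinct rows. It equals the size of the minimal DRTA [2].
- $m$ is the number of distinct columns, and $r$ is the rank over $\mathbb F_2$.
- $k$ is the least positive number of locations of an ARTA for the target.
- $K\in\mathbb N$ is such that $T(u\,(a,d)\,v)$ is constant on $d>K$, for all $u,a,v$.
- $b$ is the number of breakpoints. A letter $(a,d)$ is a *breakpoint* if $d=0$, or if $T(u\,(a,d-\frac12)\,v)\ne T(u\,(a,d)\,v)$ for some $u,v$.

Clearly $b\le|\Sigma|(2K+2)$. Moreover, $b$ is at most $|\Sigma|$ plus twice the number of transitions of any ARTA for the target.

### 2.3 Set systems

Let $W(e)=\binom e{\lfloor e/2\rfloor}$, and let $\mathrm{sp}(N)$ be the least $e\ge1$ with $W(e)\ge N$. For $e\ge1$, the function $W$ is strictly increasing and
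$$2^e/\sqrt{2e+2}\le W(e)\le2^e/\sqrt e. \tag{2}$$

We use three classical theorems; see [16].

- *Sperner.* An antichain in $\{0,1\}^e$ has at most $W(e)$ elements.
- *Sauer–Shelah.* A set of more than $\sum_{i<\nu}\binom ei$ vectors in $\{0,1\}^e$ takes all $2^\nu$ values on some $\nu$ coordinates.
- *Bollobás.* If finite sets satisfy $A_i\cap B_{i'}=\emptyset\iff i=i'$, then $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$.

## 3 Backward machines and the size of ARTAs

An alternating automaton acts deterministically on the reversed word [12, 19]. We need the version of this correspondence for positive formulas.

**Definition 1 (backward machine).** A *backward machine* consists of a finite poset $Q$, a state $q_0\in Q$, a monotone map $g_\sigma:Q\to Q$ for each letter $\sigma$, and a monotone map $o:Q\to\{0,1\}$. For each action $a$, the delays split into finitely many guards on each of which $g_{(a,d)}$ does not depend on $d$. Put $q(\epsilon)=q_0$ and $q(\sigma w)=g_\sigma(q(w))$. The machine accepts $w$ if $o(q(w))=1$.

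**Lemma 2 (encoding).** If $Q$ is isomorphic to an induced subposet of $\{0,1\}^e$, then an ARTA with $e$ locations recognizes the language of the machine. In particular, $\mathrm{sp}(|Q|)$ locations always suffice.

**Lemma 3 (size estimates).** We have $r\le\min(n,m)$, $m\le2^k$, $k\le\mathrm{sp}(m)$, and
$$\mathrm{sp}(2^{k+1})\le k+\lceil\tfrac12\log k\rceil+3.$$

## 4 Active learning algorithm for ARTAs

### 4.1 Observation tables

Our tables are those used for multiplicity automata [8, 17], extended with a set of breakpoints.

**Definition 4 (observation table).** A *table* consists of words $u_1=\epsilon,u_2,\dots,u_p$ and $v_1,\dots,v_p$, together with a set $B\supseteq\Sigma\times\{0\}$ of breakpoints. The matrix $H=(T(u_iv_j))_{i,j}$ must be invertible over $\mathbb F_2$. The table stores $H$, the values $T(u_i)$, and the matrices $H_\beta=(T(u_i\beta v_j))_{i,j}$ for $\beta\in B$.

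Every table satisfies $p\le r$ and $|B|\le b$. For $\sigma=(a,d)$, let $\lfloor\sigma\rfloor$ be the letter $(a,d_0)\in B$ with the largest $d_0\le d$. Define the true and the predicted column of a word by
$$\mathrm{col}(w)=(T(u_iw))_{i\le p},$$
$$\mathrm{pred}(\epsilon)=\mathrm{col}(\epsilon),\qquad\mathrm{pred}(\sigma w)=H_{\lfloor\sigma\rfloor}H^{-1}\,\mathrm{pred}(w).$$
A word $w$ is a *discrepancy* if $\mathrm{col}(w)\ne\mathrm{pred}(w)$. This can be checked with $p$ membership queries.

**Lemma 5 (refinement).** There is a procedure $\mathrm{Refine}$ that, given a discrepancy $w$, increases either $p$ or $|B|$ by one. Apart from filling new table entries, it asks $O(p\log(2|w|))$ membership queries, and a further $O(\log(K+2))$ if it increases $|B|$.

### 4.2 ARTA construction from a table

Let $Y\subseteq\mathbb F_2^p$ be the set of all predicted columns. Order $Y$ by equality, and equip it with the initial state $\mathrm{pred}(\epsilon)$, the maps $H_{\lfloor\sigma\rfloor}H^{-1}$, and the first coordinate as output. The real delays that lead to the same letter of $B$ form an interval with endpoints in $\mathbb N\cup\{\infty\}$, so this is a backward machine.

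The *hypothesis* of the table is the ARTA obtained from this machine by Lemma 2. It accepts $w$ exactly when $\mathrm{pred}(w)_1=1$, whereas $\mathrm{col}(w)_1=T(w)$. This proves the following.

**Lemma 6.** The hypothesis has $\mathrm{sp}(|Y|)$ locations, and every counterexample to it is a discrepancy.

### 4.3 The $\mathrm{BL}^*_{\mathrm{RTA}}$ algorithm

A table might predict far more columns than the target has, and its hypothesis would then be too large. The learner therefore keeps a budget $N$ and submits a hypothesis only if $|Y|\le N$. When the budget is exceeded, it checks a few predictions at random. A wrong prediction refines the table. If all sampled predictions are right, the target probably has many columns, and the budget is doubled.

> **Algorithm 1:** $\mathrm{BL}^*_{\mathrm{RTA}}$, with failure parameter $\eta\in(0,1)$.
>
> 1. Submit a one-location ARTA for the empty language, and return it if it is correct. Otherwise let $v_1$ be the counterexample. Set $p=1$, $u_1=\epsilon$, $B=\Sigma\times\{0\}$, $N=1$ and $i=0$.
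> 2. Explore $Y$ breadth-first from $\mathrm{pred}(\epsilon)$ using the letters of $B$. For each vector found, record one word with that prediction, called its *witness*. Stop when $Y$ is exhausted or $N+1$ vectors have been found.
> 3. If $|Y|\le N$, submit the hypothesis and return it if it is correct. If it is not, apply $\mathrm{Refine}$ to the counterexample and go to 2.
> 4. Otherwise perform a *test*. Increase $i$ by one, and draw $\lceil\log(2i^2/\eta)\rceil$ of the $N+1$ witnesses uniformly and independently. If one of them is a discrepancy, apply $\mathrm{Refine}$ to it. If none is, double $N$. Go to 2.

### 4.4 Worked example

Let $\Sigma=\{a\}$, and let the target consist of all timed words of length exactly $\lambda\ge1$. Write $a$ for $(a,0)$, and suppose that the teacher uses zero delays.

After $p-1$ refinements, the rows are $\epsilon,\dots,a^{p-1}$, the columns are $a^\lambda,\dots,a^{\lambda-p+1}$, and $H$ is the identity. While $p\le\lambda$, all predictions are zero, and the counterexample $a^\lambda$ yields the next row and column. At $p=\lambda+1$ all predictions are right and $|Y|=\lambda+2$. The tests now pass until $N\ge\lambda+2$, and the learner returns an ARTA with $\mathrm{sp}(\lambda+2)$ locations.

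In contrast, $\mathrm{AL}^*_{\mathrm{RTA}}$ returns $\lambda+1$ locations. After its first counterexample, its table has columns of every length from $0$ to $\lambda$. The row of a prefix of length $i\le\lambda$ is then the indicator of the columns of length $\lambda-i$. This row is not constant, and all different rows vanish on its support, so every monotone basis contains it. Evidence-closedness then adds a prefix of length $i+1$. For $\lambda=250$, the two learners return 10 and 251 locations, respectively.

### 4.5 Query complexity and hypothesis size

**Theorem 7 (main theorem).** For every real-time language and every teacher, $\mathrm{BL}^*_{\mathrm{RTA}}$ always returns a correct ARTA. It asks at most $r+b\le n+|\Sigma|(2K+2)$ equivalence queries and
$$O\bigl(r(r+b)(r+\log(bh/\eta))+b\log(K+2)\bigr)$$
membership queries. With probability at least $1-\eta$, both of the following hold.

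1. Every hypothesis has at most $k+\lceil\frac12\log k\rceil+3$ locations.
2. The running time is polynomial in $2^k$, $b$, $\log(1/\eta)$ and the bit length of the normalized counterexamples.

*Proof.* The empty target needs one query, so assume that the target is nonempty. Then $T(v_1)=1$, and step 1 creates a table.

**Number of equivalence queries.** By Lemma 5, there are at most $(r-1)+(b-|\Sigma|)\le r+b-2$ refinements. The budget doubles only when $N<|Y|\le2^r$. Hence it doubles at most $r$ times, and $N\le2^r$ throughout. Every iteration but the last refines or doubles, so the algorithm terminates. It returns only a hypothesis that the teacher has confirmed. Every equivalence query other than the first and the last causes a refinement, so there are at most $r+b$ of them.

**Number of membership queries.** The table has at most $(b+1)r^2+r$ entries. Witnesses have length at most $N\le2^r$. All calls of $\mathrm{Refine}$ therefore cost
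$$O\bigl((r+b)\,r\,(r+\log h)+b\log(K+2)\bigr)$$
queries. There are at most $2r+b$ tests, and each costs $O(r\log((r+b)/\eta))$ queries. Adding these three contributions gives the bound.

**Hypothesis size.** Consider the $i$-th test, and suppose that $N\ge2^{k+1}$ at that time. Then $N\ge2m$ by Lemma 3. Witnesses have pairwise different predictions, so those that are not discrepancies have pairwise different Hankel columns. Hence at most $m$ of the $N+1$ witnesses are not discrepancies. Conditioned on the run so far, the test doubles $N$ with probability at most $\eta/(2i^2)$.

Since $\sum_i\eta/(2i^2)<\eta$ and $N$ is a power of two, $N\le2^{k+1}$ holds throughout with probability at least $1-\eta$. Lemmas 6 and 3 then give the first claim.

**Running time.** On the same event, each search stores at most $2^{k+1}+1$ vectors of dimension at most $r\le2^k$. The formulas of Lemma 2 are built in time polynomial in $|Y|$, and there are $O(r+b)$ iterations. This gives the second claim. ∎

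A correct ARTA with exactly $k$ locations can be computed afterwards without further queries, at the price of more time. Indeed, the final hypothesis shows that the target does not distinguish $\sigma$ from $\lfloor\sigma\rfloor$. Some minimum ARTA therefore uses only the guards given by $B$, and a finite search finds one.

## 5 Lower bounds

**Definition 8 ($f$-bounded learner).** Let $f$ be nondecreasing. A learner is *$f$-bounded* if the following holds for all sufficiently large $k$, every target having an ARTA with at most $k$ locations, and every teacher. With probability at least $2/3$, the learner returns a correct ARTA and all its hypotheses have at most $f(k)$ locations.

By Theorem 7, polynomially many queries suffice for $f(k)=k+\frac12\log k+4$. The lower bounds below put no limit on computation time or on the length of membership queries. Their targets ignore delays, so they also hold for AFAs.

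### 5.1 The term $\frac12\log k$ is necessary

**Theorem 9 (threshold).** Let $f(k)=k+\frac12\log k-5$. For every $f$-bounded learner and all sufficiently large $t$, there are a target with
$$n=t^{O(\log t)},\qquad|\Sigma|=t^{O(1)},\qquad K=0,$$
and a teacher with the following property. With probability at least $1/6$, the learner asks $2^{\Omega(t/\log t)}$ queries before receiving any counterexample longer than $t^4$.

Thus the number of queries is not bounded by any polynomial, or even quasi-polynomial, in $n$, $|\Sigma|$, $K$ and the length of the longest counterexample so far. The proof uses a language that needs many locations but is hard to distinguish from languages that need few.

**Proposition 10.** For all sufficiently large $t$, there is a language $\mathfrak D$ with the parameters of Theorem 9, and a finite family $(\mathfrak D_z)$ over the same alphabet, such that:

1. every $\mathfrak D_z$ has an ARTA with $t+4$ locations;
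2. every word lies in $\mathfrak D\,\triangle\,\mathfrak D_z$ for at most a fraction $\varepsilon=2^{-\Omega(t/\log t)}$ of the indices $z$;
3. every ARTA with fewer than $t+\frac12\log t$ locations differs from $\mathfrak D$ on a word of length at most $t^4$.

The third item is the main difficulty. By Sperner's theorem, an ARTA that is too small has two comparable configurations. The actions of $\mathfrak D$ amplify this one comparability into a family of configurations that does not fit into the available locations. The family overflows by a single element on each of about $\log t$ levels, and $\mathfrak D_z$ avoids the overflow by giving up the element $z$.

### 5.2 Randomization is necessary

**Theorem 11 (deterministic learners).** Let $\mathfrak L_t$ be the set of timed words over $\Sigma=\{0,1\}$ whose $t$-th action is $1$, so that $n=t+2$. There is a teacher for $\mathfrak L_t$ against which every deterministic $f$-bounded learner asks, before receiving any counterexample of length $2t$ or more,

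- at least $2^n/n^{O(1)}$ queries if $f(k)=k+O(\log k)$;
- at least $2^{n^{\Omega(1)}}$ queries if $f$ is a polynomial.

## 6 Related work

**Learning nondeterministic or alternating automata.** NL\* [10], AL\* [6] and AL\*\* [9] use table rows as states. Berndt et al. [9] show that AL\*\* returns residual AFAs, and they study how succinct these are. Theorem 7 compares its hypotheses with all alternating automata, residual or not. Halving methods such as [11] achieve small query counts by submitting majorities of many candidates, so they do not give our size bound.

**Learning timed and symbolic automata.** The closest work is [18], from which we take the model and the problem. It builds on [2, 3]. Symbolic automata learners [7, 13] treat large alphabets by learning guards, and locating interval boundaries by binary search appears in [13]. We do not claim to ask fewer queries than deterministic-automaton learners on every target.

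**Multiplicity automata and reversal.** Query bounds in terms of the Hankel rank are known for weighted hypotheses [8, 17]. The rank-increasing step of Lemma 5 comes from that work, and binary search in a counterexample is due to Rivest and Schapire [20]. The link between alternation and reversal is classical [12, 19], and antichain codes are a standard way to avoid negation. The new part of the learner is the randomized control of the number of predicted columns.

**Lower bounds for query learning.** The deduction of Theorem 9 from Proposition 10 follows the pattern of approximate fingerprints [5] and certificates [15]. The new part is the family in Proposition 10 and the analysis of its size.

## 7 Conclusions and future directions

ARTAs can be learned with polynomially many queries while every hypothesis stays within $\frac12\log k+O(1)$ locations of the minimum. This overhead is optimal up to an additive constant, and attaining it with polynomially many queries requires randomization.

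It remains open whether similar guarantees hold when size includes the length of the transition formulas. We have not implemented the learner, so its practical performance is also open.

## Appendix A. Omitted proofs

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Regard $Q$ as a subset of $\{0,1\}^e$. Take $L=[e]$, $F=q_0$, and
$$\delta(\ell,\sigma)=\bigvee_{q\in Q:\ \ell\in g_\sigma(q)}\ \bigwedge_{\ell'\in q}\ell',\qquad L_0=\bigvee_{q\in Q:\ o(q)=1}\ \bigwedge_{\ell'\in q}\ell'.$$
A state $q'\in Q$ satisfies $\delta(\ell,\sigma)$ exactly when $\ell\in g_\sigma(q)$ for some state $q\subseteq q'$. By monotonicity, this is equivalent to $\ell\in g_\sigma(q')$. Hence $x(w)=q(w)$ by induction. In the same way, $q'\models L_0$ exactly when $o(q')=1$.

For the last claim, replace the order of $Q$ by equality, and embed $Q$ in the middle layer of $\{0,1\}^{\mathrm{sp}(|Q|)}$. ∎

*Proof of Lemma 3.* The rank is at most the number of distinct rows and at most the number of distinct columns. In any ARTA for the target, $x(w)$ determines the column of $w$, so $m\le2^k$.

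The column of $w$ determines that of $\sigma w$. The columns, ordered by equality, thus form a backward machine for the target. Lemma 2 gives $k\le\mathrm{sp}(m)$.

Finally, let $e=k+\lceil\frac12\log k\rceil+3$. Then $2^e\ge2^{k+1}\cdot4\sqrt k$ and $2e+2\le4k+8\le16k$. By (2), $W(e)\ge2^{k+1}$. ∎

### A.2 Proof of Lemma 5

The word $w$ is a discrepancy and $\epsilon$ is not. Binary search over the suffixes of $w$ finds a suffix $\sigma v$ that is a discrepancy while $v$ is not. This takes $O(p\log(2|w|))$ queries.

Choose $i$ with $T(u_i\sigma v)\ne\mathrm{pred}(\sigma v)_i$. Let $\beta=\lfloor\sigma\rfloor$, and query $T(u_i\beta v)$.

*Case 1: $T(u_i\beta v)=T(u_i\sigma v)$.* Add the row $u_i\beta$ and the column $v$. With $\rho$ the $i$-th row of $H_\beta$, the new matrix is
$$\begin{pmatrix}H&\mathrm{col}(v)\\ \rho&T(u_i\beta v)\end{pmatrix}.$$
Since $\mathrm{col}(v)=\mathrm{pred}(v)$, the Schur complement of $H$ is
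$$T(u_i\beta v)-\rho H^{-1}\mathrm{col}(v)=T(u_i\sigma v)-\mathrm{pred}(\sigma v)_i\ne0.$$
The new matrix is therefore invertible.

*Case 2: the two values differ.* Write $\sigma=(a,d)$, $\beta=(a,d_0)$ and $\gamma(y)=T(u_i\,(a,y)\,v)$. Query $\gamma$ at $y=\min(d,d_0+2^e)$ for $e=0,1,\dots$, until $\gamma(y)\ne\gamma(d_0)$. This happens at the latest when $2^e>K$, because then $y=d$ or $K<y\le d$.

Bisection of $[d_0,y]\cap\frac12\mathbb N$ now finds $d'\in(d_0,d]$ with $\gamma(d'-\frac12)\ne\gamma(d')$. Both searches take $O(\log(K+2))$ queries. The letter $(a,d')$ is a breakpoint, and it is not in $B$ by the choice of $d_0$. Add it to $B$. ∎

### A.3 Proof of Proposition 10

All machines in this proof ignore delays, and we identify an action $a$ with the letter $(a,0)$. For large $t$, put
$$j=\lceil\log t\rceil,\qquad d=\lfloor t/(2j)\rfloor,\qquad\mu=W(d),\qquad s=t^2,\qquad\nu=\mathrm{sp}(s)=O(\log t).$$

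For a set $U$, the *diamond* $\Diamond(U)$ consists of a least element $\bot$, a greatest element $\top$, and the elements of $U$ as pairwise incomparable *atoms*.

A *class* is a residue class in $\mathbb Z_\mu$ modulo a prime power dividing $\mu$. By Legendre's formula, every prime power dividing $\binom d{\lfloor d/2\rfloor}$ is at most $d$. Hence there are at most $d^2$ classes. By the Chinese remainder theorem, for any $u\ne u'$ some class contains $u$ but not $u'$.

#### The language $\mathfrak D$

We define $\mathfrak D$ by a backward machine. Its poset is the disjoint union of four mutually incomparable *phases*, each with the product order:
$$Q_1=\{0,1\}^t,\qquad Q_2=\Diamond([s]\times\mathbb Z_\mu)^j,$$
$$Q_3=\Diamond(\mathbb Z_\mu\cup\{*\})^j\times\{0,1\}^{t-jd},\qquad Q_4=\{0,1\}.$$
We call the $j$ diamond factors *components*, and the last factor of $Q_3$ the *tag*. The initial state is $0^t\in Q_1$, and the output is 1 only at $1\in Q_4$.

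Each action belongs to one of the first three phases. It sends all states outside that phase to $0\in Q_4$, and acts within the phase as follows.

*Phase 1.*

- There are actions that swap two coordinates, copy one coordinate to another, or set a coordinate to a constant.
- For each coordinate, a *read* action sends the state to the value of that coordinate in $Q_4$.
- The action $\mathsf{seed}$ maps into $Q_2$. Split the first $j\nu$ coordinates into $j$ blocks of length $\nu$. Component $i$ becomes $\phi(\text{block }i)$. Here $\phi$ sends vectors of weight below $\lfloor\nu/2\rfloor$ to $\bot$ and vectors of weight above it to $\top$. On the middle layer, $\phi$ is a fixed surjection onto $[s]\times\{0\}$.

*Phase 2.*

- For $c\in[s]$ and $0\le e<d$, the action $\mathsf{add}_{c,e}$ replaces each atom $(c,u)$ by $(c,u+2^e)$ in all components. It fixes all other elements.
- For $c\in[s]$, the action $\mathsf{keep}_c$ maps into $Q_3$ with tag zero. In each component it fixes $\bot$ and $\top$, sends $(c,u)$ to $u$, and sends all other atoms to $*$.

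*Phase 3.*

- For each tag bit, one action sets it to 1, and one read action sends the state to its value in $Q_4$.
- Further read actions send the state to the truth value of "component $i$ lies in $V\cup\{\top\}$". Here $i\in[j]$, and $V$ is $\emptyset$, $\{*\}$ or a class.

All these maps are monotone, and there are $t^{O(1)}$ actions. The read actions have the following property.

> **(R)** If $q\not\le q'$ and both states lie in $Q_1$, or both lie in $Q_3$, then some read action sends $q$ to 1 and $q'$ to 0.

#### The number of rows

The Hankel row of $u=\sigma_1\cdots\sigma_l$ is determined by the function $o\circ g_{\sigma_1}\circ\dots\circ g_{\sigma_l}$ on $Q$. Consider the family consisting of $o$, the zero function, and the following functions, each extended by zero outside its phase.

- On $Q_3$: the read predicates and the constant 1.
- On $Q_2$: the constant 1 and the predicates "component $i$ lies in $V\cup\{\top\}$". Here $V$ is $\emptyset$, or $\{c\}\times C$ for a class $C$, or $([s]\setminus\{c\})\times\mathbb Z_\mu$.
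- On $Q_1$: the functions $\psi(z_1,\dots,z_\nu)$ in which each argument is a coordinate or a constant. Here $\psi$ is a projection, or is obtained by composing one of the one-component predicates listed for $Q_2$ with $\phi$.

By inspection of the actions, this family is closed under $\chi\mapsto\chi\circ g_\sigma$. It has at most $t^{O(1)}(t+2)^\nu$ members, so $n=t^{O(\log t)}$.

#### Items 1 and 2

For $z\in\mathbb Z_\mu$, delete the atom $z$ from each component of $Q_3$, and let $\mathsf{keep}_c$ send $(c,z)$ to $*$. The resulting backward machine defines $\mathfrak D_z$.

For $e\ge2$, a diamond with at most $W(e)$ atoms embeds in $\{0,1\}^e$. The diamonds of the modified $Q_3$ have $\mu=W(d)$ atoms, so this phase embeds in $\{0,1\}^t$. The same holds for $Q_2$, because $s\mu\le\mu^2\le W(2d)$ and $2dj\le t$. It holds trivially for $Q_1$ and $Q_4$. Four extra coordinates, one marking each phase, make the phases incomparable. Lemma 2 gives item 1.

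On any word, the machine for $\mathfrak D$ passes from $Q_2$ to $Q_3$ at most once. The machine for $\mathfrak D_z$ has the same run unless that step produces $z$ in one of the $j$ components. This gives item 2 with $\varepsilon=j/\mu=2^{-\Omega(t/\log t)}$.

#### Item 3

Suppose that an ARTA with $\kappa<t+\frac12\log t$ locations agrees with $\mathfrak D$ on all words of length at most $t^4$. By adding unused locations, we may assume $\kappa\ge t$.

Let $x(w)$ be the configuration of this ARTA, and $q(w)$ the state of the machine for $\mathfrak D$. Write $w\preceq w'$ if $x(w)\subseteq x(w')$. To *apply* an action to a word means to prepend it, which preserves $\preceq$ by (1).

For words shorter than $t^4$ whose states both lie in $Q_1$ or both lie in $Q_3$, we have
$$w\preceq w'\ \Longrightarrow\ q(w)\le q(w'). \tag{3}$$
Otherwise (R) gives an action $\sigma$ such that $\sigma w$ is accepted and $\sigma w'$ is not, although $\sigma w\preceq\sigma w'$. Every word below has length at most $8t+2sd+2<t^4$.

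Let $X_l$ be the set of configurations of words of length at most $l$ whose state lies in $Q_1$. For $l\le5t$, (3) shows that $x(w)\mapsto q(w)$ is a well-defined monotone map on $X_l$. We call its value the *label* of the configuration.

A *substitution* is a map $Q_1\to Q_1$ in which each output coordinate is an input coordinate or a constant. It can be performed by at most $2t$ actions: first swap each needed coordinate to one of its destinations, then copy and assign. Substitutions have the following property.

> **(S)** A strictly increasing sequence in $Q_1$ can be mapped by a substitution to any weakly increasing sequence of the same length.

Indeed, each coordinate of the second sequence is either constant or switches at one step. In the latter case, copy it from a coordinate of the first sequence that switches at the same step.

**Step 1: a comparable pair.** All $2^t$ labels occur in $X_t$, and $W(\kappa)\le2^\kappa/\sqrt\kappa<2^t$ by (2). By Sperner's theorem, $X_t$ contains two comparable configurations with different labels. By (S), each of the $3^t$ pairs $y\le y'$ in $Q_1$ is then the pair of labels of some $x\subseteq x'$ in $X_{3t}$.

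**Step 2: a long chain.** We claim that $X_{3t}$ contains a chain with $2j+1$ different labels. Suppose not.

For each pair $y\le y'$, choose $x\subseteq x'$ as in Step 1. By shrinking $x$ and enlarging $x'$, we may take $x$ minimal among the elements of $X_{3t}$ with label $y$, and $x'$ maximal among those with label $y'$. Distinct comparable configurations that are minimal for their labels have different labels. The same holds for maximal ones. Hence a maximal chain of $\{0,1\}^\kappa$ contains at most $(2j)^2$ of the $3^t$ chosen pairs.

A uniformly random maximal chain contains a given pair $x\subseteq x'$ with probability
$$\binom{\kappa}{|x|,\ |x'\setminus x|,\ \kappa-|x'|}^{-1}=\Omega(\kappa/3^\kappa),$$
by Stirling's formula. Taking expectations gives
$$3^t=O(j^23^\kappa/\kappa)=O\bigl(3^t\,j^2\,t^{(\log3)/2-1}\bigr)=o(3^t).$$
This contradiction proves the claim. By (S), every weakly increasing sequence of $2j+1$ labels is now realized by a chain in $X_{5t}$.

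**Step 3: many labels between consecutive elements.** Choose $y_0\le\dots\le y_j$ uniformly among the $(j+2)^t$ such sequences in $Q_1$. For each $i\in[j]$, choose $y_i'$ uniformly with $y_{i-1}\le y_i'\le y_i$. For every outcome, fix a chain
$$x_0\subseteq x_1'\subseteq x_1\subseteq\dots\subseteq x_j'\subseteq x_j$$
in $X_{5t}$ with these labels. We call $(x_0,\dots,x_j)$ its *frame*.

The outcome is *balanced* if $|y_i\setminus y_{i-1}|\ge t/(2j+4)$ for all $i$. Each of these sizes is binomial with mean $t/(j+2)$. By the Chernoff bound, the outcome is balanced with probability $1-o(1)$.

A frame is *poor* if, for some $i$, the elements of $X_{5t}$ between $x_{i-1}$ and $x_i$ carry at most $(t+1)^\nu$ labels. A poor frame determines $y_0,\dots,y_j$ and leaves at most $(t+1)^\nu$ values for that $y_i'$. There are at most $(j+2)^\kappa$ frames. The probability of a balanced outcome with a poor frame is therefore at most
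$$(j+2)^\kappa\,(j+2)^{-t}\,(t+1)^\nu\,2^{-t/(2j+4)}=2^{O(\log^2t)-\Omega(t/\log t)}=o(1).$$

Hence some frame is not poor. By the Sauer–Shelah theorem, for each $i$ the labels between its elements $x_{i-1}$ and $x_i$ take all values on some $\nu$ coordinates. These coordinates lie in $y_i\setminus y_{i-1}$, since all others are constant on those labels. They are thus 0 on labels below $y_{i-1}$ and 1 on labels above $y_i$.

Take words of length at most $5t$ for the frame and for the configurations between its elements. Apply a substitution that copies the chosen coordinates to block $i$, for every $i$, and then apply $\mathsf{seed}$.

To describe the result, define a *ladder* over a set $S$ of atoms as follows.

- It has words $w_0\preceq\dots\preceq w_j$, where the components of $q(w_i)$ are $\top^i\bot^{j-i}$.
- For each $i\in[j]$ and $\alpha\in S$, it has a word $w$ with $w_{i-1}\preceq w\preceq w_i$, where the components of $q(w)$ are $\top^{i-1}\alpha\bot^{j-i}$.

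We have obtained a ladder in $Q_2$ over $[s]\times\{0\}$, with words of length at most $7t+1$.

**Step 4: all atoms.** Suppose that we have a ladder in $Q_2$ over $\bigcup_c\{c\}\times S_c$. For $\xi\in\mathbb Z_\mu^s$, let $v_\xi$ be a word of at most $sd$ $\mathsf{add}$ actions that sends each atom $(c,u)$ to $(c,u+\xi_c)$.

The chain $x(v_\xi w_0)\subseteq\dots\subseteq x(v_\xi w_j)$ takes at most $(j+2)^\kappa$ values. It is therefore constant on a set $G\subseteq\mathbb Z_\mu^s$ with $|G|\ge\mu^s(j+2)^{-\kappa}$. Let $P_c$ be the projection of $G$ to coordinate $c$. Since $|G|\le\prod_c|P_c|$, at most $\kappa\log(j+2)$ indices $c$ have $|P_c|\le\mu/2$.

The ladders obtained by applying $v_\xi$ for $\xi\in G$ share the configurations of their words $v_\xi w_i$. They thus combine into one ladder over $\bigcup_c\{c\}\times(S_c+P_c)$.

Perform this operation twice, starting from $S_c=\{0\}$, and call the projections $P_c$ and $P_c'$. As $s>2\kappa\log(j+2)$, some $c$ has both $|P_c|>\mu/2$ and $|P_c'|>\mu/2$. Then $P_c$ meets $u-P_c'$ for every $u$, so $P_c+P_c'=\mathbb Z_\mu$.

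Apply $\mathsf{keep}_c$. The atoms with any other first coordinate become $*$. We obtain a ladder in $Q_3$ over all of $\mathbb Z_\mu\cup\{*\}$, with tag zero.

**Step 5: counting locations.** Let $\tau$ range over the $W(t-jd)$ tags in the middle layer. For each $\tau$, apply to this ladder the actions that set the tag to $\tau$. Let $x_0^\tau\subseteq\dots\subseteq x_j^\tau$ be the resulting configurations of the words $w_0,\dots,w_j$.

By (3), the $\mu+1$ atoms give an antichain of $W(d)+1$ configurations between $x_{i-1}^\tau$ and $x_i^\tau$. Sperner's theorem yields $|x_i^\tau\setminus x_{i-1}^\tau|\ge d+1$ for each $i$. The sets $A_\tau=x_0^\tau$ and $B_\tau=L\setminus x_j^\tau$ are therefore disjoint and satisfy
$$|A_\tau|+|B_\tau|\le\kappa-j(d+1).$$

For $\tau\ne\tau'$ the tags are incomparable, so (3) gives $x_0^\tau\not\subseteq x_j^{\tau'}$. In other words, $A_\tau\cap B_{\tau'}\ne\emptyset$. Bollobás's theorem now gives
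$$W(t-jd)\le W(\kappa-jd-j).$$
Since $t-jd\ge t/2$, this forces $\kappa\ge t+j\ge t+\log t$. That contradicts the choice of $\kappa$. ∎

### A.4 Proof of Theorem 9

Take $\mathfrak D$, $(\mathfrak D_z)$ and $\varepsilon$ from Proposition 10. Call a hypothesis *large* if it has at least $t+\frac12\log t$ locations.

The teacher for $\mathfrak D$ returns a shortest counterexample, chosen by a fixed rule. By item 3, this counterexample has length at most $t^4$ whenever the hypothesis is not large. The teacher for $\mathfrak D_z$ gives the same answer whenever that answer is valid for $\mathfrak D_z$, and any valid answer otherwise.

Let $J=\lfloor1/(3\varepsilon)\rfloor$. Let $E$ be the event that the learner, run on $\mathfrak D$, produces a large hypothesis after at most $J$ queries.

Fix random bits for which $E$ occurs. At most $J$ words appear as membership queries or counterexamples before the first large hypothesis. By item 2, at least $2/3$ of the languages $\mathfrak D_z$ agree with $\mathfrak D$ on all these words. On each of these targets, the learner receives the same answers and produces the same large hypothesis.

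By averaging, there is a $z$ such that the learner, run on $\mathfrak D_z$, produces a large hypothesis with probability at least $\frac23\Pr[E]$. But $\mathfrak D_z$ has an ARTA with $t+4$ locations, and
$$f(t+4)=t-1+\tfrac12\log(t+4)<t+\tfrac12\log t.$$
As the learner is $f$-bounded, $\frac23\Pr[E]\le\frac13$, and so $\Pr[E]\le\frac12$.

On $\mathfrak D$, the learner returns a correct ARTA with probability at least $2/3$, and every correct ARTA is large. With probability at least $1/6$, it therefore asks more than $J=2^{\Omega(t/\log t)}$ queries before its first large hypothesis. All counterexamples up to that point have length at most $t^4$. ∎

### A.5 Proof of Theorem 11

An ARTA with fewer than $t$ locations has the same configuration on two different words of length $t$ with zero delays. Suppose that they differ at position $i$. After $t-i$ letters are prepended, exactly one of them belongs to $\mathfrak L_t$. The ARTA thus errs on a word shorter than $2t$. We let the teacher return shortest counterexamples.

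Let $J$ be the number of queries before the first hypothesis with at least $t$ locations. Such a hypothesis occurs because the learner returns a correct ARTA. Consider the words of $\mathfrak L_t$ that appear as membership queries or counterexamples before that point. Let $Z\subseteq\{0,1\}^t$ collect their first $t$ actions, so $|Z|\le J$.

Let $\mathfrak L'$ be the set of timed words whose first $t$ actions form an element of $Z$. It is contained in $\mathfrak L_t$, and all $J$ answers are valid for it. With a suitable teacher, the learner therefore also produces a hypothesis with at least $t$ locations on the target $\mathfrak L'$.

We count the columns of $\mathfrak L'$ as in string matching [1], ignoring delays. If $|u|\ge t$, then membership of $uw$ does not depend on $w$. If $|u|<t$, then $uw\in\mathfrak L'$ exactly when $uw'\in Z$ for some prefix $w'$ of $w$, and such a $w'$ is a suffix of a word in $Z$. The column of $w$ is thus determined by its longest prefix that is empty or is a suffix of a word in $Z$. There are at most $Jt+1$ such words.

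By Lemma 3, $\mathfrak L'$ has an ARTA with $\mathrm{sp}(Jt+1)$ locations. For sufficiently large $t$, $f$-boundedness gives
$$f(\mathrm{sp}(Jt+1))\ge t.$$
Hence $\mathrm{sp}(Jt+1)\ge t-O(\log t)$ if $f(k)=k+O(\log k)$, and $\mathrm{sp}(Jt+1)\ge t^{\Omega(1)}$ if $f$ is a polynomial. Both claims now follow from (2) and the inequality $Jt+1>W(\mathrm{sp}(Jt+1)-1)$. ∎
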